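# Blind spots in risk-averse SIS epidemics on undirected networks: a suppression threshold and the communication it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network actSIS model, populations are infected over a contact graph and reduce their contacts in response to the infection they observe over a communication graph. We determine when sufficiently strong risk aversion suppresses the epidemic. Both graphs are undirected and loopless, so populations observe only one another, and the recovery rate is common.

For the saturating strategy with exponent $\nu>1$ and midpoint $\mu$, the worst-case long-run prevalence tends to zero with $\mu$ if and only if $\mathcal R_b\le1$. Here $\mathcal R_b$ is the largest reproduction number of a set of populations with no communication link among them. For fixed graphs and small $\mu$, every trajectory eventually stays near the ordinary SIS equilibrium of one such set. When $\mathcal R_b<1$, we bound the prevalence for all nonincreasing strategies, with constants independent of network size.

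We then find the worst-case order of the communication needed, in terms of the basic reproduction number $\mathcal R_0>1$. Average degree $32\mathcal R_0^2$ suffices on every connected contact graph if the links are well chosen. For every $\mathcal R_0\ge4$, there are arbitrarily large contact graphs on which average degree $\mathcal R_0^2/5$ never suffices. For large independent random regular graphs with contact degree $d\ge 3$, no fixed communication degree suffices once $\mathcal R_0>d/(2\sqrt{d-1})$, even when the uniform endemic equilibrium is locally stable.

## I. Introduction

The long-run behavior of a network SIS epidemic is decided by its basic reproduction number $\mathcal R_0$ [3]. When populations react to the disease, one also wants to know whether their reaction can keep infection low. Work on awareness has examined how an information layer moves the epidemic threshold [4], [5], and how to design that layer [6]. Decentralized feedback can reduce or eliminate endemic infection when each population measures its own infection level [7], [8].

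Bizyaeva, Ordorica Arango, Zhou, Levin and Leonard [1] introduced the network actSIS model, in which populations react to the infection levels of *other* populations. They showed that the communication graph has no effect on the invasion threshold. On regular graphs, they found a uniform endemic equilibrium that risk aversion lowers and sparse communication can destabilize. They left general graphs, and a quantitative account of the communication degree, for future work.

In this paper we ask which pairs of networks allow strong risk aversion to keep infection low from every initial condition, and how many communication links this takes. The obstruction is a *blind spot*: a set of populations that sustain the disease among themselves and do not observe one another. Their sources of information see them, take precautions, and stay healthy. The infected populations then see only healthy sources and never react.

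We make four contributions, all for undirected loopless graphs and a common recovery rate. First, we define a reproduction number $\mathcal R_b$ that depends on both graphs. When $\mathcal R_b<1$, we prove a prevalence bound independent of network size (Theorem IV.1). Second, for the saturating strategy of [1], [2], we describe the long-run behavior of every trajectory in the limit of strong risk aversion. Suppression occurs exactly when $\mathcal R_b\le1$ (Theorem V.3 and Corollary V.1). Third, we show that an average of order $\mathcal R_0^2$ links per population is sufficient on every connected contact graph and necessary on some (Theorems VI.1 and VI.4). Fourth, on the random regular graphs used in [1], we show that local stability of the uniform equilibrium does not imply suppression (Theorem VII.1).

Several ideas come from elsewhere. Independent sets describe specialized equilibria of network public goods games [9], and our limit resembles the segregation limit of strongly competing species [10]. Our communication graphs are built from the sparsification theorems of [11] and [12], the latter resting on the solution of the Kadison–Singer problem [13]. Sparsifiers have been used to approximate contact networks in simulations and threshold estimates [14], [15]. Here the contact network is left intact, and the sparsifier decides who observes whom.

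## II. Background

### A. Notation and preliminaries

The node set is $\mathcal V=\{1,\dots,N\}$. The order $\le$ is entrywise, $\preceq$ is the positive semidefinite order, $\|\cdot\|$ is the Euclidean or operator norm, and $\rho$ is the spectral radius. For a vector we write $|x|=\|x\|/\sqrt N$, so the mean of its entries is at most $|x|$. For $S\subseteq\mathcal V$, the subvector $x_S$ and principal submatrix $M_S$ are extended by zeros when needed.

We use three spectral results.

**(F1)** [11, Theorem 1.1]. Let $L$ be the Laplacian of a weighted undirected graph on $N$ nodes, and let $t>1$. Some reweighted subgraph with at most $\lceil t(N-1)\rceil$ edges has a Laplacian $\tilde L$ satisfying
$$L\preceq\tilde L\preceq\Big(\frac{\sqrt t+1}{\sqrt t-1}\Big)^2L .$$

**(F2)** [12, Theorem 1.4]. Let $\xi_e$ be finitely many independent real random variables with finite support, and let $u_e$ be vectors. Some outcome satisfies
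$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^T\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^T)^2\Big\|^{1/2}.$$

**(F3)** [16]. Fix $d\ge3$ and $\epsilon>0$. With probability tending to one as $N\to\infty$, all adjacency eigenvalues of a uniformly random $d$-regular graph, except the largest, have modulus at most $2\sqrt{d-1}+\epsilon$.

### B. SIS and actSIS models

Let $A$ be the contact matrix, $\bar\beta$ the transmission rate and $\delta$ the recovery rate. We measure time in units of $1/\delta$ and set $B=(\bar\beta/\delta)A$ and $\mathcal R_0=\rho(B)$. The matrix $B$ is symmetric and nonnegative with zero diagonal. Weights are allowed, except that "regular graph" means an unweighted one. The largest row sum of $B$ is $\Lambda$.

The SIS model restricted to $S\subseteq\mathcal V$ is
$$\dot z_i=(1-z_i)(B_Sz)_i-z_i,\qquad i\in S. \tag{1}$$
It is cooperative, so the comparison principle applies [17]. On a contact component of $S$ with spectral radius at most one, all solutions tend to zero. On a component with spectral radius greater than one, a unique positive equilibrium attracts all nonzero solutions [3]. We write $\pi^S$ for the common limit of the positive solutions of (1), extended by zero outside $S$.

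The communication graph has a symmetric $0/1$ adjacency matrix $\hat A$ with zero diagonal and degrees $\hat d_j\ge1$. Their mean and maximum are $\hat d_{\rm av}$ and $\hat d_{\max}$. We write $i\sim j$ when $\hat a_{ij}=1$, and put $H=\operatorname{diag}(\hat d_j)^{-1}\hat A$. The network actSIS model [1] is
$$\dot p_j=(1-p_j)\,\alpha_j(q_j)\,(Bp)_j-p_j,\qquad \tau\dot q_j=-q_j+(Hp)_j . \tag{2}$$
Here $p_j$ is the infection level, $q_j$ is the perceived level ($p_{sj}$ in [1]), and $\tau>0$ is the perception lag. Each strategy $\alpha_j:[0,1]\to[0,1]$ is $C^1$ and nonincreasing, with $\alpha_j(0)=1$. All solutions are taken in the forward invariant cube $[0,1]^{2N}$.

## III. Blind Spots in the Network actSIS Model

A set of nodes is *independent* if it contains no **communication** link. We define
$$\mathcal R_b=\max\{\rho(B_S):S\text{ independent}\}. \tag{3}$$
A *blind spot* is an independent set in which every **contact** component has spectral radius greater than one. The empty set counts as a blind spot, with $\pi^\emptyset=0$. A nonempty blind spot exists exactly when $\mathcal R_b>1$. For independent $S$, we write $\partial S$ for the set of communication neighbors of its members.

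Clearly $\mathcal R_b\le\mathcal R_0$, and adding communication links never increases $\mathcal R_b$. For a complete contact graph, $\mathcal R_b=\mathcal R_0(s-1)/(N-1)$, where $s$ is the size of a largest independent set. In particular, computing $\mathcal R_b$ is NP-hard.

We measure risk aversion by the *tolerance*
$$m=\max_j\int_0^1\alpha_j(q)\,dq .$$
Small $m$ means strong aversion. The next lemma says that a population cannot stay exposed for long while its sources are infected.

**Lemma III.1 (Exposure bound).** *For every solution of (2), every $j$, and $0\le s\le t$,*
$$\int_s^t\alpha_j(q_j)(Hp)_j\,dt'\le m(t-s+\tau), \tag{4}$$
$$\int_0^te^{-(t-t')}\alpha_j(q_j)(Hp)_j\,dt'\le m(1+\tau). \tag{5}$$

*Proof.* Let $\Phi_j(q)=\int_0^q\alpha_j$. By monotonicity, $0\le q\alpha_j(q)\le\Phi_j(q)\le m$. The second equation of (2) gives
$$\alpha_j(q_j)(Hp)_j=q_j\alpha_j(q_j)+\tau\tfrac{d}{dt}\Phi_j(q_j)\le m+\tau\tfrac d{dt}\Phi_j(q_j).$$
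Integration gives (4), and integration by parts gives (5). ∎

## IV. Theoretical Results for General Strategies

In this section the strategies may differ between populations. Let $\phi_D$ be the fraction of nodes with $\hat d_j>D$.

**Theorem IV.1 (Suppression independent of network size).** *Let $R\ge1$ and $0<\gamma\le1$. There are $C,c>0$, depending only on $R,\gamma,\tau$, with the following property. If $\mathcal R_0\le R$ and $\mathcal R_b\le1-\gamma$, then every solution of (2) satisfies*
$$|p(t)|\le Ce^{-ct}|p(0)|+C\big(Dm+\sqrt{\phi_D}\big)$$
*for all $t\ge0$ and $D\ge1$. In particular, $\limsup_{t\to\infty}|p(t)|\le C\hat d_{\max}m$.*

*Proof.* We show that $|p|$ halves, up to an additive error, over a window of fixed length. Put
$$K=1+\frac{1+R}{\gamma},\qquad \eta=\frac1{8RK^2}.$$
Choose $T$ with $(2+RT)e^{-\gamma T}\le1/4$, and set $\ell=Dm(T+\tau)e^T/\eta$.

*Step 1: the nodes that reach level $\ell$ before their neighbors are independent.* Let $t_i$ be the first time in $[0,T]$ at which $p_i\ge\ell$, with $t_i=\infty$ if there is none. Define
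$$s_j=\min_{i\sim j}t_i,\qquad S=\{j:t_j<s_j\}.$$
If $i\sim j$ were both in $S$, we would have $t_i<t_j<t_i$. Hence $S$ is independent and $\|B_S\|\le1-\gamma$.

*Step 2: nodes outside $S$.* Let $\bar p_j=\max_{[0,T]}p_j$, let $E=\{j:\hat d_j>D\}$, and put
$$w=\ell\mathbf 1+\mathbf 1_E+\eta B\bar p .$$
We claim that
$$p_j(t)\le e^{-t}p_j(0)+w_j\qquad(j\notin S,\ 0\le t\le T). \tag{6}$$
This is trivial for $j\in E$. Let $j\notin S\cup E$. Since $t_j\ge s_j$, we have $p_j(t)<\ell$ for $t<s_j$.

If $s_j\le T$, some neighbor $i$ has $p_i\ge\ell e^{-T}$ on $[s_j,T]$, because $\dot p_i\ge-p_i$. On that interval $(Hp)_j\ge\ell e^{-T}/D$, so (4) gives $\int_{s_j}^T\alpha_j(q_j)\,dt\le\eta$. For $t\ge s_j$ it follows that
$$p_j(t)\le e^{-(t-s_j)}p_j(s_j)+\eta(B\bar p)_j .$$
Either $s_j=0$ or $p_j(s_j)\le\ell$, and (6) follows in both cases.

*Step 3: nodes in $S$.* By (6),
$$\dot p_S\le(B_S-I)p_S+\big[B(e^{-t}p(0)+w)\big]_S .$$
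The matrix $e^{(B_S-I)t}$ is nonnegative and has norm at most $e^{-\gamma t}$. Variation of constants on $S$, together with (6) outside $S$, gives
$$|p(t)|\le(2+Rt)e^{-\gamma t}|p(0)|+K|w|,\qquad0\le t\le T. \tag{7}$$

*Step 4: the size of $w$.* From $\dot p\le B\bar p-p$ we get $\bar p\le p(0)+B\bar p$. Restricting to $S$ gives
$$\gamma|\bar p_S|\le|p(0)|+R|\bar p_{S^c}|.$$
By (6), $|\bar p_{S^c}|\le|p(0)|+|w|$. Hence $|\bar p|\le K(|p(0)|+|w|)$, and
$$|w|\le\ell+\sqrt{\phi_D}+\eta RK(|p(0)|+|w|).$$
Since $\eta RK=1/(8K)\le1/2$, we obtain $|w|\le2(\ell+\sqrt{\phi_D})+|p(0)|/(4K)$. Substitution in (7) yields
$$|p(t)|\le\Big[(2+Rt)e^{-\gamma t}+\tfrac14\Big]|p(0)|+2K\big(\ell+\sqrt{\phi_D}\big).$$
The bracket is at most $3+RT$ on $[0,T]$ and at most $1/2$ at $t=T$. Nothing was assumed about $q(0)$, so the estimate can be iterated over consecutive windows. ∎

The proof uses the infection equation only through $0\le p_j\le1$ and $-p_j\le\dot p_j\le\alpha_j(q_j)(Bp)_j-p_j$. The theorem therefore also holds when $1-p_j$ is replaced by any susceptible fraction in $[0,1]$, as in SIR and SIRS models. Since it holds at all times, it also bounds the peak of an outbreak that starts small.

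## V. Strong Risk Aversion in Network actSIS Epidemics

We now let all populations follow the saturating strategy of [1], [2],
$$\alpha_\mu(q)=\frac{\mu^\nu(1-q)^\nu}{q^\nu(1-\mu)^\nu+\mu^\nu(1-q)^\nu}, \tag{8}$$
with fixed $\nu>1$ and midpoint $0<\mu\le1/2$. Writing (8) as $1/(1+x^\nu)$ with $x=q(1-\mu)/(\mu(1-q))$ gives
$$1-\frac q\mu\le\alpha_\mu(q)\le\Big(\frac{2\mu}q\Big)^\nu,\qquad m\le\frac{2\nu}{\nu-1}\,\mu. \tag{9}$$
For this strategy, the *worst-case burden* is
$$\mathcal B(\mu)=\sup_{\text{solutions}}\ \limsup_{t\to\infty}\frac1N\sum_jp_j(t).$$
We say that *strong risk aversion suppresses the epidemic* if $\mathcal B(\mu)\to0$ as $\mu\to0$.

On a regular contact graph with $\mathcal R_0>1$, every communication graph admits the uniform endemic equilibrium (UEE) $p=q=p^*\mathbf 1$, where $\mathcal R_0(1-p^*)\alpha_\mu(p^*)=1$. Its level satisfies $p^*/\mu\to(\mathcal R_0-1)^{1/\nu}$. The UEE alone would thus suggest that suppression always occurs. Two lemmas show how a blind spot prevents it.

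**Lemma V.1 (Trapping region).** *Let $S$ be independent. Let $v$ vanish outside $S$, have entries in $[v_0,1]$ on $S$ with $v_0>0$, and satisfy $Bv\ge rv$. Let $0<\zeta\le\kappa<1$ with $(1-\kappa)^2r\ge1$, and put $\underline q=\zeta v_0/\hat d_{\max}$. If*
$$\Lambda(2\mu/\underline q)^\nu\le\kappa\mu, \tag{10}$$
*then the set $\Omega$ of states satisfying*
$$p_i\ge\zeta v_i,\quad q_i\le\kappa\mu\quad(i\in S),\qquad p_j\le\kappa\mu,\quad q_j\ge\underline q\quad(j\in\partial S)$$
*is forward invariant. Condition (10) holds for all small $\mu$.*

*Proof.* We check the four kinds of faces of the box $\Omega$, using (9).

- If $p_i=\zeta v_i$, then $\dot p_i\ge((1-\kappa)^2r-1)\zeta v_i\ge0$.
- If $q_i=\kappa\mu$, then $\dot q_i\le0$, because all sources of $i$ lie in $\partial S$.
- If $q_j=\underline q$, then $\dot q_j\ge0$, because $j$ has a source in $S$.
- If $p_j=\kappa\mu$, then $\dot p_j\le\Lambda(2\mu/\underline q)^\nu-\kappa\mu\le0$.

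Nagumo's theorem gives invariance. The last assertion follows from $\nu>1$. ∎

**Lemma V.2 (Lock-in).** *Fix the graphs, $\tau$, $\nu$, a blind spot $S$, and $c,M,\epsilon>0$. For all sufficiently small $\mu$ the following holds. If at some time*
$$p_i\ge c,\quad q_i\le M\mu\quad(i\in S),\qquad p_j\le M\mu\quad(j\in\partial S), \tag{11}$$
*then $\liminf_{t\to\infty}p_i(t)\ge\pi_i^S-\epsilon$ for all $i\in S$.*

*Proof.* Assemble $v$ from Perron vectors of the contact components of $S$, scaled so that $v\le\mathbf 1$. Then $Bv\ge rv$ with $r>1$.

As $\kappa\downarrow0$, the positive SIS equilibrium for $(1-\kappa)B_S$ increases to a positive equilibrium of (1), which must be $\pi^S$. Fix $\kappa$ such that it is within $\epsilon$ of $\pi^S$ and $(1-\kappa)^2r\ge1$. In $\Omega$ we have
$$\dot p_i\ge(1-p_i)(1-\kappa)(B_Sp)_i-p_i\qquad(i\in S).$$
By comparison, it suffices to show that the solution enters $\Omega$ for some $\zeta$ independent of $\mu$.

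Let (11) hold at time $0$, and let $i\in S$ and $j\in\partial S$. Then $p_i(t)\ge ce^{-t}$ and $(Hp)_j(t)\ge ce^{-t}/\hat d_{\max}$. By (4) and (9), $\int_0^1\alpha_\mu(q_j)\,dt=O(\mu)$. Hence $p_j\le M'\mu$ on $[0,1]$, and consequently $q_i\le M'\mu$ there, for some $M'\ge M$ independent of $\mu$.

For any $T>1$, on $[1,T]$ we have
$$q_j\ge b_T:=ce^{-T}(1-e^{-1/\tau})/\hat d_{\max}.$$
With $C_T=\Lambda(2/b_T)^\nu$, it follows that on this interval
$$p_j(t)\le M'\mu\, e^{-(t-1)}+C_T\mu^\nu,\qquad q_i(t)\le M'\mu\,h(t-1)+C_T\mu^\nu .$$
Here $h$ solves $\tau\dot h=-h+e^{-t}$ with $h(0)=1$, so $h\to0$.

Choose $T$ such that $M'e^{-(T-1)}$ and $M'h(T-1)$ are at most $\kappa/2$. Next choose $\zeta\le\min(\kappa,ce^{-T})$ with $\underline q\le b_T$. Finally take $\mu$ so small that (10) holds and $C_T\mu^\nu\le\kappa\mu/2$. The state at time $T$ then lies in $\Omega$. ∎

We can now show that blind spots account for all long-run infection that does not vanish with $\mu$.

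**Theorem V.3 (Long-run behavior under strong risk aversion).** *Fix the graphs, $\tau$, $\nu>1$ and $\epsilon>0$, and use strategy (8).*

*1) There is $\mu_0>0$ such that, for $\mu\le\mu_0$, every solution of (2) has a blind spot $S$, possibly empty, with*
$$\limsup_{t\to\infty}\|p(t)-\pi^S\|_\infty\le\epsilon. \tag{12}$$

*2) Let $S$ be a nonempty blind spot, and let $p^0\in[0,1]^N$ have support $S$. For every sufficiently small $\mu$, all solutions starting in some neighborhood of $(p^0,0)$ satisfy $\liminf_t p_i(t)\ge\pi_i^S-\epsilon$ on $S$. If $S$ is maximal under inclusion among blind spots, they satisfy (12).*

*Proof.* 1) Suppose not. Then there are $\mu_n\to0$ and solutions $(p^n,q^n)$ that violate (12) for every blind spot. Let $y^n=\liminf_{t\to\infty}p^n(t)$, taken entrywise, and pass to a subsequence with $y^n\to y$.

Shift the time origin of the $n$th solution forward by at least $n$, so that
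$$p^n(0)\ge y^n-\tfrac1n\mathbf 1,\qquad\|p^n(0)-y\|_\infty\ge\limsup_{t\to\infty}\|p^n(t)-y\|_\infty-\tfrac1n. \tag{13}$$
The $p^n$ are uniformly Lipschitz. Along a further subsequence, $p^n\to z$ locally uniformly on $\mathbb R$, and $\alpha_{\mu_n}(q_j^n)$ converges weak-$*$ on bounded intervals to some $\omega_j$ with values in $[0,1]$. Then $z(0)\ge y$, and almost everywhere
$$\dot z_j=(1-z_j)\,\omega_j\,(Bz)_j-z_j. \tag{14}$$
Let $S=\{i:z_i\not\equiv0\}$. We show that $S$ is a blind spot and that $z(0)\le\pi^S\le y$.

*The upper bound.* Passing to the limit in (4) gives $\omega_jz_i=0$ almost everywhere whenever $i\sim j$. Communication is reciprocal, so also $\omega_iz_j=0$. Therefore (14) gives
$$\tfrac d{dt}(z_iz_j)=-2z_iz_j .$$
The product is bounded on all of $\mathbb R$, so it vanishes identically. A coordinate that is positive once remains positive, since $\dot z\ge-z$. Hence $S$ is independent.

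By (14), $z_S$ is a subsolution of (1). Compare it with the solution of (1) started from $\mathbf 1_S$ at a time tending to $-\infty$. This gives $z(t)\le\pi^S$ for all $t$. In particular $\pi^S$ is positive on $S$, so $S$ is a blind spot.

*The lower bound.* There is nothing to prove if $S$ is empty. Otherwise we verify (11) for large $n$.

Fix $i\in S$. The set $J=\{t:z_i(t)>0\}$ is an open interval unbounded above. If $\omega_i$ vanished almost everywhere on $J$, then $z_i$ would be a positive multiple of $e^{-t}$ there. This contradicts boundedness if $J=\mathbb R$, and continuity at the left endpoint otherwise. Thus there are $t_1<t_2<t_3$ in $J$, depending on $i$, with $\int_{t_2}^{t_3}\omega_i>0$. Fix one time $t_*$ that exceeds $t_3$ for every $i\in S$.

For large $n$ there are times $\sigma_n\in[t_2,t_3]$ at which $\alpha_{\mu_n}(q_i^n)$ is bounded away from zero. By (9), $q_i^n(\sigma_n)=O(\mu_n)$. For each $j\sim i$, the equation for $q_i$ gives
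$$q_i^n(\sigma_n)\ge\frac{e^{-(t_3-t_1)/\tau}}{\tau\hat d_i}\int_{t_1}^{t_2}p_j^n\,dt .$$
So $p_j^n=O(\mu_n)$ at some time in $[t_1,t_2]$.

On $[t_1,t_*]$ the functions $p_i^n$ are bounded away from zero. Hence (4) gives $\int_{t_1}^{t_*}\alpha_{\mu_n}(q_j^n)\,dt=O(\mu_n)$, and so $p_j^n=O(\mu_n)$ throughout $[t_2,t_*]$. This holds for all $j\sim i$. Since $q_i^n(\sigma_n)=O(\mu_n)$, we also get $q_i^n(t_*)=O(\mu_n)$.

Thus (11) holds at time $t_*$ with $c$ and $M$ independent of $n$. Lemma V.2, applied with arbitrarily small error, gives $y\ge\pi^S$.

We now have $y\le z(0)\le\pi^S\le y$, so all three are equal. By (13), $\limsup_t\|p^n(t)-\pi^S\|_\infty\to0$ as $n\to\infty$. This is a contradiction.

2) Apply Lemma V.2 at time $0$ with $M=1$ and $c=\frac12\min_{i\in S}p_i^0$. For the last claim we may assume $\epsilon<\frac12\min_{i\in S}\pi_i^S$. The blind spot supplied by part 1 then contains $S$, so it equals $S$ by maximality. ∎

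Averaging over the nodes in both parts gives the exact threshold and the residual burden.

**Corollary V.1 (Suppression threshold).** *For any fixed pair of graphs as in Section II-B, any $\tau>0$ and any $\nu>1$,*
$$\lim_{\mu\to0}\mathcal B(\mu)=\max_{S\text{ blind spot}}\frac1N\sum_{i\in S}\pi_i^S .$$
*In particular, strong risk aversion suppresses the epidemic if and only if $\mathcal R_b\le1$.*

The model therefore has two thresholds. Invasion is decided by $\mathcal R_0$, which ignores communication, and suppression is decided by $\mathcal R_b$. The residual burden depends on neither $\tau$ nor $\nu$.

## VI. How Much Communication Suppression Requires

Making every contact a communication link gives $\mathcal R_b=0$, but this may take order $N^2$ links. We show that the number needed per population is bounded in terms of $\mathcal R_0$ alone.

**Theorem VI.1 (Order $\mathcal R_0^2$ links suffice).** *Every connected contact graph with $\mathcal R_0>1$ has a connected spanning subgraph that, used as the communication graph, satisfies*
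$$\hat d_{\rm av}\le32\mathcal R_0^2,\qquad\mathcal R_b\le\Big(\frac{4\mathcal R_0}{4\mathcal R_0+1}\Big)^2<1 .$$
*For this graph and any strategies of tolerance $m$, every solution satisfies $\limsup_t|p(t)|\le Cm^{1/3}$, where $C$ depends only on $\mathcal R_0$ and $\tau$.*

*Proof.* Write $R=\mathcal R_0$. Let $v$ be a positive Perron vector of $B$, and put $V=\operatorname{diag}(v)$. The graph with weights $b_{ij}v_iv_j$ has Laplacian $L=V(RI-B)V$.

Apply (F1) with $t=16R^2$, and take the selected edges, without their weights, as communication links. There are at most $16R^2N$ of them. They form a connected graph, because $\tilde L\succeq L$. The matrix $M=V^{-1}\tilde LV^{-1}$ satisfies
$$RI-B\preceq M\preceq\chi(RI-B),\qquad\chi=\Big(\frac{4R+1}{4R-1}\Big)^2 .$$
In particular $M_{ii}\ge R$. If $S$ is independent, then $M_S$ is diagonal. For $x$ supported on $S$ we therefore have
$$R\|x\|^2\le x^TMx\le\chi\big(R\|x\|^2-x^TBx\big).$$
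Thus $\rho(B_S)\le R(1-1/\chi)=16R^2/(4R+1)^2$.

Finally, $\phi_D\le32R^2/D$ by Markov's inequality. Theorem IV.1 with $D=m^{-2/3}$ gives the prevalence bound. ∎

One can also bound every individual degree. The prevalence bound then becomes linear in $m$. The proof is in the Appendix.

**Theorem VI.2 (Bounded communication degree).** *There is an absolute constant $C_0$ such that the following hold for every connected contact graph with $\mathcal R_0>1$.*

*1) If the contact graph is regular, some communication graph with $\hat d_{\max}\le C_0\mathcal R_0^2$ has $\mathcal R_b\le1/4$. For all strategies and solutions it gives*
$$\limsup_{t\to\infty}|p(t)|\le\tfrac32\mathcal R_0(1+\tau)m .$$

*2) In general, some communication graph with $\hat d_{\max}\le C_0\mathcal R_0^4$ has $\mathcal R_b\le1/2$. It gives $\limsup_t|p(t)|\le Cm$, where $C$ depends only on $\mathcal R_0$ and $\tau$.*

For strategy (8), part 1 bounds the prevalence by a multiple of $\mu$. Even complete communication cannot improve this order, because of the UEE.

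For the converse to Theorem VI.1, we combine many small blind spots into a large one.

**Lemma VI.3 (Packing blind spots).** *Suppose there is a family of at least $\theta N$ blind spots, with $\theta>0$, and each node lies in at most $K$ of them. Suppose each is connected in the contact graph, has spectral radius at least $r>1$, and has a Perron vector with entries in $[v_0,1]$, where $v_0>0$. Let $\hat d_{\rm av}\le\Delta$. Then*
$$\mathcal B(\mu)\ge\frac{(1-r^{-1/2})\,v_0\,\theta^2}{K(\theta+K^2\Delta)}$$
*for all $\mu\le\mu_0$, where $\mu_0$ depends only on $r,v_0,\Lambda,\nu,\hat d_{\max}$. The mean prevalence obeys this bound throughout a forward invariant set with nonempty interior.*

*Proof.* Say that two members of the family conflict if a communication link joins them. There are at most $K^2\Delta N/2$ conflicts. By Turán's theorem, some conflict-free subfamily has at least $\theta^2N/(\theta+K^2\Delta)$ members. Its union $S$ is independent, and has at least $1/K$ times that many nodes.

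Let $v$ be the entrywise maximum of the Perron vectors of the subfamily, each extended by zero. Then $Bv\ge rv$. Apply Lemma V.1 with $\zeta=\kappa=1-r^{-1/2}$. ∎

**Theorem VI.4 (Order $\mathcal R_0^2$ links can be necessary).** *Let $\mathcal R_0\ge4$ and $d=\lfloor\mathcal R_0^2/2\rfloor$. Let $A$ be any $d$-regular graph with no cycle of length three or four, and let $B=(\mathcal R_0/d)A$. There is $c>0$, depending only on $\mathcal R_0$, such that every communication graph with*
$$\hat d_{\rm av}\le\mathcal R_0^2/5$$
*has $\mathcal B(\mu)\ge c$ for all $\mu\le\mu_0$. Here $\mu_0$ depends only on $\mathcal R_0,\nu,\hat d_{\max}$.*

*Proof.* For a node $x$, let $e_x$ count the communication links inside the set consisting of $x$ and its contact neighbors. Since there are no short cycles, two distinct nodes lie together in at most two such sets. Hence $\sum_xe_x\le\hat d_{\rm av}N$.

As $d\ge7\mathcal R_0^2/16$, the fraction of nodes with $e_x\ge d/2$ is at most $2\hat d_{\rm av}/d\le32/35$. For each remaining $x$, delete from its set one endpoint, other than $x$, of each of the $e_x$ links. What remains is an independent contact star with $s>d/2$ leaves. Its spectral radius is
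$$\frac{\mathcal R_0}d\sqrt s>\frac{\mathcal R_0}{\sqrt{2d}}\ge1 .$$
We obtain at least $3N/35$ blind spots, and each node lies in at most $d+1$ of them. Only finitely many star sizes occur, so $r$ and $v_0$ can be chosen in terms of $\mathcal R_0$. Lemma VI.3 applies. ∎

Connected regular graphs without short cycles exist with arbitrarily many nodes. The communication links in Theorem VI.4 may join any pairs of nodes, whether or not they are in contact. Thus, for $\mathcal R_0\ge4$, the least average communication degree that permits suppression on every connected contact graph lies between $\mathcal R_0^2/5$ and $32\mathcal R_0^2$.

## VII. Random Networks

The designs above depend on the contact graph. We now consider communication links drawn independently of it, using the random regular graphs of the experiments in [1]. Put $\varrho_d=2\sqrt{d-1}/d$.

**Theorem VII.1 (Independent random regular graphs).** *Fix $d,\hat d\ge3$, $\mathcal R_0>1$, $\tau>0$ and $\nu>1$. Let $A$ and $\hat A$ be independent uniformly random regular graphs of degrees $d$ and $\hat d$, and use strategy (8). There are $C,c,\mu_0>0$, independent of $N$, such that the following hold with probability tending to one as $N\to\infty$.*

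*1) If $\mathcal R_0(\varrho_d+\varrho_{\hat d})<1$, then $\mathcal B(\mu)\le C\mu$ for all $\mu\le1/2$.*

*2) If $\mathcal R_0\varrho_d>1$, then $\mathcal B(\mu)\ge c$ for all $\mu\le\mu_0$.*

*3) If $\varrho_d+2\nu\varrho_{\hat d}<1$, then the UEE is locally exponentially stable for all $\mu\le\mu_0$.*

*Proof.* Write $W=A/d$. By (F3), the restrictions of $W$ and $H$ to $\mathbf 1^\perp$ have norms at most $\varrho_d+o(1)$ and $\varrho_{\hat d}+o(1)$.

1) Let $S$ be independent with $s\geq 1$ nodes. As in Hoffman's ratio bound,
$$0=\mathbf 1_S^TH\mathbf 1_S\ge s^2/N-(\varrho_{\hat d}+o(1))s,$$
so $s/N\le\varrho_{\hat d}+o(1)$. A unit vector $x$ supported on $S$ has $x^TWx\le\varrho_d+o(1)+s/N$. Hence $\mathcal R_b\le\mathcal R_0(\varrho_d+\varrho_{\hat d})+o(1)$, and Theorem IV.1 applies.

2) The spectral radii of balls in the $d$-regular tree increase to $2\sqrt{d-1}$ [18]. Fix a radius for which this spectral radius exceeds $d/\mathcal R_0$. The expected number of cycles of any fixed length in $A$ is bounded. So with probability tending to one, all but $o(N)$ contact balls of that radius are copies of the tree ball.

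Given $A$, each pair of nodes is a communication link with probability $\hat d/(N-1)$. The expected number of balls containing a link is therefore bounded. With probability tending to one, at least $N/2$ of the tree balls are blind spots, and Lemma VI.3 applies.

3) The linearization at the UEE is $\dot x=-Gx-gy$, $\tau\dot y=-y+Hx$, where
$$G=\frac1{1-p^*}I-W\succ0,\qquad g=-\frac{p^*\alpha_\mu'(p^*)}{\alpha_\mu(p^*)}=\frac{\nu(1-\alpha_\mu(p^*))}{1-p^*}.$$
For small $\mu$ we have $0<g\le2\nu$. The symmetric matrix $G+gH$ has $\mathbf 1$ as an eigenvector with positive eigenvalue. On $\mathbf 1^\perp$ its eigenvalues are at least $1-\varrho_d-2\nu\varrho_{\hat d}-o(1)>0$.

An eigenvector $(x,y)$ with eigenvalue $\lambda$ has $x\ne0$ and satisfies
$$x^*\big[\tau\lambda^2I+\lambda(I+\tau G)+G+gH\big]x=0 .$$
This quadratic in $\lambda$ has positive coefficients, so $\operatorname{Re}\lambda<0$. ∎

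Thus $\mathcal R_0=d/(2\sqrt{d-1})$ separates two regimes. Below it, a large enough fixed number of random sources gives suppression. Above it, no fixed number does. The same value separates local extinction from local survival for branching random walks on the regular tree [19].

For the contact degree $d=5$ used in [1], this value is $5/4$. Above it, with $\hat d$ large and $\mu$ small, a stable UEE of order $\mu$ coexists with an open set of trajectories whose prevalence stays above a constant independent of $\mu$ and $N$.

## VIII. Discussion

For undirected loopless networks and strategy (8), the number $\mathcal R_b$ decides whether strong risk aversion suppresses an epidemic, and blind spots determine what remains when it does not. In the worst case, suppression takes an average of order $\mathcal R_0^2$ well-placed links per population, whatever the size of the network.

The lower bounds concern information obtained from other populations. If every population also observed itself, the set $S$ in the proof of Theorem IV.1 would be empty and suppression would always hold. The lower bounds also use reciprocal communication and the fact that $\alpha_\mu(q)=o(\mu)$ for fixed $q>0$. We do not claim them for one-way broadcasts or for strategies with a positive floor.

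Several questions remain open. Theorem V.3 gives no explicit $\mu_0$ and does not exclude oscillations whose amplitude vanishes with $\mu$. It shows that outbreaks seeded on a blind spot persist, but not how often other outbreaks reach one. Finally, for irregular contact graphs, the optimal *maximum* communication degree is located only between orders $\mathcal R_0^2$ and $\mathcal R_0^4$.

## Appendix

### Proof of Theorem VI.2

Write $R=\mathcal R_0$ and $W=B/R$, and let $v$ be a positive Perron vector of $B$. Let $\mathbf e_i$ denote the coordinate vectors. For each contact edge $e=\{i,j\}$ put
$$u_e=\sqrt{w_{ij}}\Big(\sqrt{v_j/v_i}\;\mathbf e_i-\sqrt{v_i/v_j}\;\mathbf e_j\Big).$$
Then $\sum_eu_eu_e^T=I-W$ and $u_e^Tv=0$.

Set $k=2^{11}R^2$ and $\theta_e=\min(1,k\|u_e\|^2)$. Let the $\xi_e$ be independent, equal to $1/\theta_e$ with probability $\theta_e$ and to zero otherwise. Then $\mathbb E\xi_e=1$ and $\operatorname{Var}(\xi_e)\|u_e\|^2\le1/k$. Since $\|I-W\|\le2$, (F2) gives an outcome with
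$$\Big\|\sum_e\xi_eu_eu_e^T-(I-W)\Big\|\le4\sqrt{2/k}=\frac1{8R}.$$
Write the sum as $\tilde D-\tilde W$, with $\tilde D$ diagonal and $\tilde W\ge0$ of zero diagonal. Taking diagonal parts gives $\|\tilde D-I\|\le1/(8R)$. Therefore
$$\tfrac78\le\tilde D_{ii}\le\tfrac98,\qquad\|B-R\tilde W\|\le\tfrac14,\qquad\tilde Wv=\tilde Dv\le2v. \tag{15}$$

Call $e$ *kept* if $\xi_e>0$. Every kept edge has $\xi_e\|u_e\|^2\ge1/k$. If $v_i\le v_j$, it therefore contributes at least $1/(2k)$ to $\tilde D_{ii}$. Consequently, for every $i$,
$$\#\{j:\{i,j\}\text{ is kept and }v_j\ge v_i\}\le3k. \tag{16}$$

*1) Regular contact graphs.* Take the kept edges as communication links. Since $v$ is constant, (16) gives $\hat d_{\max}\le3k$. By (15), no node is isolated. Put $F=B-R\tilde W$. For independent $S$ we have $B_S=F_S$, so $\mathcal R_b\le1/4$.

All kept edges have the same weight, so $\tilde W=\tilde DH\le\frac98H$. Hence
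$$\dot p_j\le-p_j+\max\{(Fp)_j,0\}+\tfrac98R\,\alpha_j(q_j)(Hp)_j .$$
Variation of constants and (5) give
$$|p(t)|\le e^{-t}|p(0)|+\tfrac14\int_0^te^{-(t-s)}|p(s)|\,ds+\tfrac98R(1+\tau)m .$$
Taking upper limits proves the stated bound.

*2) General contact graphs.* Orient each kept edge toward its endpoint with larger $v$, breaking ties arbitrarily. By (16), out-degrees are at most $3k$. Write $\tilde W=U+U^T$, where $U_{ij}=\tilde w_{ij}$ if the edge is oriented from $i$ to $j$, and $U_{ij}=0$ otherwise.

Let $h=\lceil256R^2\rceil$. For each $j$, list its in-neighbors $i$ in decreasing order of $U_{ij}v_i$. Cut the list into consecutive blocks of size $h$, the last possibly shorter. Make every block a communication clique, and link $j$ to every member of its first block. Finally, add a path through all nodes so that none is isolated. The maximum degree is at most $(3k+1)h+2=O(R^4)$.

Let $S$ be independent and $j\in S$. Then $S$ misses the first block of $j$ and contains at most one member of each later block. The weight $U_{ij}v_i$ of that member is at most the mean weight of the preceding block. With (15), this gives
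$$\sum_{i\in S}U_{ij}v_i\le\frac{2v_j}h\quad(j\in S),\qquad\sum_{j\in S}U_{ij}v_j\le2v_i\quad(i\in S).$$
The Schur test yields $\|U_S\|\le2/\sqrt h$. Hence $\rho(B_S)\le\frac14+4R/\sqrt h\le\frac12$, and Theorem IV.1 gives the prevalence bound. ∎

## References

[1] A. Bizyaeva, M. Ordorica Arango, Y. Zhou, S. Levin, and N. E. Leonard, "Active risk aversion in SIS epidemics on networks," *Proc. American Control Conf.*, pp. 4428–4433, 2024. arXiv:2311.02204.

[2] Y. Zhou, S. A. Levin, and N. E. Leonard, "Active control and sustained oscillations in actSIS epidemic dynamics," *IFAC-PapersOnLine*, vol. 53, no. 5, pp. 807–812, 2020.

[3] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, pp. 221–236, 1976.

[4] S. Funk, E. Gilad, C. Watkins, and V. A. A. Jansen, "The spread of awareness and its impact on epidemic outbreaks," *PNAS*, vol. 106, pp. 6872–6877, 2009.

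[5] C. Granell, S. Gómez, and A. Arenas, "Dynamical interplay between awareness and epidemic spreading in multiplex networks," *Phys. Rev. Lett.*, vol. 111, 128701, 2013.

[6] F. D. Sahneh and C. Scoglio, "Optimal information dissemination in epidemic networks," *Proc. IEEE Conf. Decision and Control*, 2012.

[7] Y. Wang, S. Gracy, H. Ishii, and K. H. Johansson, "Suppressing the endemic equilibrium in SIS epidemics: A state dependent approach," *IFAC-PapersOnLine*, vol. 54, 2021.

[8] L. Walsh, M. Ye, B. D. O. Anderson, and Z. Sun, "Decentralised adaptive-gain control for eliminating epidemic spreading on networks," arXiv:2305.16658, 2023.

[9] Y. Bramoullé and R. Kranton, "Public goods in networks," *J. Econom. Theory*, vol. 135, pp. 478–494, 2007.

[10] E. N. Dancer, D. Hilhorst, M. Mimura, and L. A. Peletier, "Spatial segregation limit of a competition–diffusion system," *European J. Appl. Math.*, vol. 10, pp. 97–115, 1999.

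[11] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, pp. 1704–1721, 2012.

[12] R. Kyng, K. Luh, and Z. Song, "Four deviations suffice for rank 1 matrices," *Adv. Math.*, vol. 375, 2020. arXiv:1901.06731.

[13] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, pp. 327–350, 2015.

[14] A. M. Mercier, S. V. Scarpino, and C. Moore, "Effective resistance for pandemics: Mobility network sparsification for high-fidelity epidemic simulation," arXiv:2111.02449, 2021.

[15] J. Steier, "Adjacency spectral radius under Laplacian sparsification: Deterministic and probabilistic bounds," arXiv:2606.07459, 2026.

[16] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.

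[17] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[18] H. Kesten, "Symmetric random walks on groups," *Trans. Amer. Math. Soc.*, vol. 92, pp. 336–354, 1959.

[19] N. Madras and R. Schinazi, "Branching random walks on trees," *Stochastic Process. Appl.*, vol. 42, pp. 255–267, 1992.
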